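# Surrogate duality with few scenarios for robust optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Surrogate duality replaces a robust system of convex constraints by one aggregated inequality. Without concavity in the uncertain parameter, one scenario per constraint is generally not enough, and we ask how many are needed. Suppose that the uncertainty sets are compact and Slater's condition holds. Suppose also that, for each constraint and each decision, the set of violating scenarios has total mod 2 Betti number at most $b\ge2$ and no homology above degree $h$. We prove that $(b-1)(h+2)+3\binom{b-1}{2}$ scenarios per constraint give strong surrogate duality for all upper semicontinuous quasiconvex objectives, for any number of variables and constraints. Some problems need $b+\lfloor b/2\rfloor h$ scenarios, so the worst case has order $bh$ when $h\ge b$. It is exactly $h+2$ when $b=2$, and exactly $b$ when $h=0$. Without compactness and Slater's condition, closedness of a cone is necessary and sufficient for this duality.

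We also consider strictly feasible robust $k\times k$ linear matrix inequalities, affine in a parameter from a fixed compact convex semialgebraic set. Their worst-case number of scenarios has order $k^{\min\{e,2\}}$, where $e$ is the dimension of the set of extreme points.

Keywords: robust optimization, quasiconvex programming, surrogate duality, min-max theorem, Betti numbers

## 1. Introduction

A robust constraint must hold for every value, or scenario, of an uncertain parameter. Duality theory for robust optimization seeks to certify the optimal value with one scenario per constraint. This succeeds, under regularity conditions, when the constraints are concave in the parameter [2, 14, 25].

Suzuki, Kuroiwa and Lee [24] treated quasiconvex objectives by surrogate duality, in which the chosen scenarios are aggregated into a single inequality. They proved that this duality holds for all upper semicontinuous (usc) quasiconvex objectives exactly when a certain cone is closed and convex. Closedness is a regularity condition. Convexity is a structural one, and their Example 4 shows that it can fail for a scalar parameter. This raises the question of how many scenarios restore duality, and what determines that number.

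Helly's theorem gives a bound in terms of the number of decision variables [4]. The topological refinements in [1, 8, 15] also depend on an ambient dimension. Min-max theorems of topological type [6, 9, 23] are free of dimension, but concern a single scenario. Bounds of the kind we seek are known for special structures. Examples are Chebyshev systems on an interval [16], and the theorem of Scott and Seymour [21] that bounds chromatic numbers by Betti numbers of independence complexes.

We determine how the number of scenarios grows with the homological degree of the *violation sets* $\{v\mid g(x,v)>0\}$. For a nonempty space $U$ with reduced mod 2 Betti numbers $\tilde b_i$ of sum $\beta$, put

$$c(U)=\sum_{i\ge0}(i+2)\,\tilde b_i+3\binom{\beta}{2}. \tag{1}$$

Our main result is that, under a closedness condition, $K\ge1$ scenarios suffice whenever $c(U)\le K$ for all nonempty violation sets. Thus a homology class of degree $i$ costs only $i+2$ scenarios, apart from a term that does not involve the degrees. Examples show that this linear cost cannot be lowered.

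In the proof, the failure of $K$ scenarios forces the first $K$ tensor powers of a complex of sheaves to have no cohomology. We then find a direct summand of one of these powers in which a cohomology class survives. The summand is selected by maximizing a quadratic function of the degrees, and this choice keeps the bound linear.

Section 2 collects notation and quoted results, and Section 3 proves the algebraic theorem. Section 4 contains the surrogate duality theorems and the lower bound. Section 5 gives a min-max theorem. Section 6 treats robust semi-definite optimization.

## 2. Preliminaries

For $A\subset\mathbb R^n$, the support function is $\delta_A^*$. So $(a,\alpha)\in\operatorname{epi}\delta_A^*$ means that $\langle a,x\rangle\le\alpha$ on $A$. A function is quasiconvex if its sublevel sets are convex. We write $S^k$ for the real symmetric $k\times k$ matrices.

Homology is singular homology with coefficients in $\mathbb F_2$. The total Betti number of a space is the dimension of its unreduced homology. We set $c(U)=\infty$ if this number is infinite.

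For $g:X\times V\to\mathbb R$, put $U_x=\{v\in V\mid g(x,v)>0\}$. Given an integer $K\ge1$, we say that $g$ satisfies **condition $(B_K)$** if at least one of the following holds:

- (a) $c(U_x)\le K$ for every $x\in X$ with $U_x\ne\emptyset$;
- (b) for every $x\in X$, the set $U_x$ has at most $K$ path components and no homology in positive degrees.

Let $Y$ be a locally closed subset of a Euclidean space. Unless stated otherwise, sheaves are sheaves of $\mathbb F_2$-vector spaces on $Y$. Complexes are graded homologically. We call a sheaf or complex **null** if its compactly supported (hyper)cohomology vanishes.

Since $Y$ has finite dimension, $H_c^*(Y,\cdot)$ is computed by an exact functor from sheaves to complexes of a fixed finite length, and this functor commutes with direct sums [17, Sections 2.5 and 3.1]. We use two consequences.

- **(N1)** Nullity is preserved by quasi-isomorphisms, shifts, extensions, direct summands, direct sums and filtered colimits. A complex whose terms are null is null.
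- **(N2)** If a complex with homology sheaves $\mathcal H_t$ is null, there is a spectral sequence converging to zero with second page $H_c^p(Y,\mathcal H_t)$. Its differentials go from position $(p,t)$ to $(p+a,t+a-1)$, with $a\ge2$.

For vectors in an $\mathbb F_2$-space $H$, let $u_1\wedge\dots\wedge u_a$ be the sum of all $a!$ permutations of $u_1\otimes\dots\otimes u_a$. These tensors span a copy of $\Lambda^aH$ in $H^{\otimes a}$.

For a basis $u_1,\dots,u_s$ of $\mathbb F_2^s$, let $\mathrm{St}_s$ be the $GL_s(\mathbb F_2)$-module generated by $\bigotimes_{a=1}^{s-1}(u_1\wedge\dots\wedge u_a)$. The generator is a highest weight vector of weight $(s-1,\dots,1,0)$, so this is the Steinberg module.

**Theorem 1** (Steinberg, see [12]). *The module $\mathrm{St}_s$ is projective, and its Brauer character is the restriction of an irreducible complex character $\chi$. If $\gamma$ has odd order and eigenvalue multiplicities $s_1,s_2,\dots$ over $\overline{\mathbb F}_2$, then $|\chi(\gamma)|=2^{\sum_i\binom{s_i}{2}}$, the 2-part of the order of its centralizer.*

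## 3. A vanishing theorem for tensor powers

We begin with two lemmas on representations.

**Lemma 1.** *Let $G=\prod_tGL_{s_t}(\mathbb F_2)$ be a finite product, and let $\mathrm{St}$ be the outer tensor product of the modules $\mathrm{St}_{s_t}$. Every simple $\mathbb F_2G$-module embeds in $\mathrm{St}^{\otimes3}$.*

PROOF. We need a nonzero homomorphism, so we may extend scalars to $\overline{\mathbb F}_2$. Simple modules of a product are then outer tensor products. Hence we may assume $G=GL_s(\mathbb F_2)$ with $s\ge2$.

Put $\sigma=\chi(1)=2^{\binom s2}$. An element $\gamma\ne1$ of odd order has at least two distinct eigenvalues, so $|\chi(\gamma)|\le2^{\binom{s-1}{2}}=2^{1-s}\sigma$. Also,

$$\sum_{\gamma\ne1}|\chi(\gamma)|^2<|G|\le2^{s^2-1}=2^{s-1}\sigma^2.$$

Therefore the sum of $|\chi(\gamma)|^3$ over the elements $\gamma\ne1$ of odd order is less than $\sigma^3$.

Let $W$ be simple with Brauer character $\varphi$. Since $\mathrm{St}^{\otimes3}$ is projective, the formula in [22, Section 18.1] gives

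$$\dim\operatorname{Hom}_G(W,\mathrm{St}^{\otimes3})=\frac1{|G|}\sum_{\gamma\text{ of odd order}}\chi(\gamma)^3\,\overline{\varphi(\gamma)}.$$

This is nonzero because $|\varphi(\gamma)|\le\varphi(1)$. ∎

For integers $\mu_1>\dots>\mu_r\ge0$, put $|\mu|=\sum_i\mu_i$ and $\mu'_j=\#\{i\mid\mu_i\ge j\}$. For $u=(u_1,\dots,u_r)\in H^r$, put

$$\Omega_\mu(u)=\bigotimes_{j=1}^{\mu_1}(u_1\wedge\dots\wedge u_{\mu'_j}).$$

The next lemma uses the row reversal argument of James [13, Section 10]. Detecting the dimension of a graded space by such idempotents is an idea of J. Smith [19, Appendix C].

**Lemma 2.** *The group algebra over $\mathbb F_2$ of the symmetric group on $|\mu|$ letters contains an idempotent $\eta_\mu$ such that, for all $H$ and $u$,*

$$\eta_\mu H^{\otimes|\mu|}\subset\bigotimes_j\Lambda^{\mu'_j}H,\qquad\eta_\mu\Omega_\mu(u)=\Omega_\mu(u).$$

PROOF. Index the tensor factors by the cells $(i,j)$ with $1\le j\le\mu_i$. Let $\kappa$ be the sum of the permutations that preserve each column. Let $\pi$ reverse each row, so $\pi(i,j)=(i,\mu_i+1-j)$.

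Consider fillings of the cells in which the letter $a$ occurs $\mu_a$ times. A filling defines a tensor, by replacing $a$ with $u_a$. Call it regular if no column repeats a letter. In a regular filling, the letter 1 meets every column. The letter 2 then meets each of the first $\mu_2$ columns, and so on. Thus $\Omega_\mu(u)$ is the sum of the regular fillings. The operator $\kappa$ sends each regular filling to $\Omega_\mu(u)$, and every other filling to zero.

Suppose that a filling and its image under $\pi$ are both regular. Over the cells containing $a$, both $j$ and $\mu_i+1-j$ have average $(\mu_a+1)/2$. So $\mu_i$ has average $\mu_a$. Since the $\mu_i$ are distinct, the letter 1 fills row 1, then the letter 2 fills row 2, and so on. Exactly one filling therefore has this property, and $\kappa\pi\,\Omega_\mu(u)=\Omega_\mu(u)$.

The group algebra is finite, so some positive power of $\kappa\pi$ is idempotent. Take this power as $\eta_\mu$. ∎

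For a graded space $H=\bigoplus_{t\ge0}H_t$, define

$$w(H)=\sum_t(t+1)\dim H_t+3\binom{\dim H}{2}.$$

**Theorem 2.** *Let $M$ be a complex of sheaves on $Y$ in nonnegative degrees, with homology $\mathcal H=\bigoplus_t\mathcal H_t$. Suppose that $w(\mathcal H_y)\le K$ for every $y\in Y$, and that $M^{\otimes j}$ is null for $1\le j\le K$. Then every $\mathcal H_t$ is null.*

PROOF. *Step 1: the induction.* In this proof, a functor goes from $\mathbb F_2$-spaces graded in degrees $0,\dots,K$ to $\mathbb F_2$-spaces. It is required to preserve finite dimensionality and filtered colimits. For such a functor $T$, let $T\mathcal H$ be the sheaf associated with $O\mapsto T(\mathcal H(O))$. Its stalks are $T(\mathcal H_y)$, so exact sequences of functors give exact sequences of sheaves.

Say that $T$ has order at least $r$ if it vanishes on spaces of dimension less than $r$. We prove by descending induction on $r\ge1$ that $T\mathcal H$ is null for all such $T$. This is trivial for $r>K$. The case $r=1$, with $T(H)=H_t$, is the theorem. Assume the claim for $r+1$.

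*Step 2: reduction to modules over finite groups.* This step uses the rank filtration of generic representation theory [18]. For integers $K\ge d_1\ge\dots\ge d_r\ge0$, let $B_d$ be the graded space with basis $u_1,\dots,u_r$ of degrees $d_1,\dots,d_r$. Let $G_d$ be its group of graded automorphisms. For a finite-dimensional $G_d$-module $W$, put

$$I_{d,W}(H)=\mathbb F_2[\operatorname{Inj}(B_d,H)]\otimes_{G_d}W.$$

The first factor is the vector space with basis the graded maps $B_d\to H$, divided by the span of the noninjective maps. The group $G_d$ acts freely on injections, so $I_{d,W}$ is exact in $W$. Hence the groups

$$R^p_d(W)=H_c^p(Y,I_{d,W}\mathcal H)$$

have long exact sequences in $W$.

If $T$ has order at least $r$, then $\phi\otimes z\mapsto T(\phi)z$ defines a natural map $\bigoplus_dI_{d,T(B_d)}\to T$. It is an isomorphism on spaces of dimension at most $r$. Its kernel and cokernel thus have order at least $r+1$, and the induction hypothesis gives

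$$H_c^p(Y,T\mathcal H)\cong\bigoplus_dR^p_d(T(B_d)). \tag{2}$$

Call $d$ active if some $R^p_d(W)$ is nonzero, and let $\ell(d)$ be the least such $p$. By (2), it suffices to show that no $d$ is active. Suppose otherwise.

If $d$ is active, then $B_d$ embeds in a stalk of $\mathcal H$, so $w(B_d)\le K$. Also, $R_d^{\ell(d)}$ is left exact, and it is nonzero on some simple module. Consequently,

$$R_d^{\ell(d)}(W)\ne0\quad\text{if every simple $G_d$-module embeds in }W. \tag{3}$$

*Step 3: the choice of $d$.* Put $\rho=(r-1,\dots,1,0)$, $\mathbf 1=(1,\dots,1)$ and $\nu=3\rho+\mathbf 1$. On the finite set of active sequences, define

$$\Psi(d)=\langle\nu,d\rangle+\tfrac12\sum_id_i(d_i+1)-\ell(d).$$

Among the maximizers of $\Psi$, fix $d$ with the largest Euclidean norm $\|\nu+d\|$. Put

$$\theta=\nu+d,\qquad\psi(d')=\langle\theta,d'\rangle-\ell(d').$$

For an active sequence $d'=d+\varepsilon$, expansion gives

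$$\psi(d)-\psi(d')=\bigl(\Psi(d)-\Psi(d')\bigr)+\tfrac12\sum_i\varepsilon_i(\varepsilon_i+1).$$

Both terms on the right are nonnegative integers. Suppose that $\langle\theta,\varepsilon\rangle>0$. Then $\|\nu+d'\|>\|\nu+d\|$, so the first term is positive. Since $\theta$ has positive entries, some $\varepsilon_i$ is positive, and so is the second term. Thus, for all active $d'$,

$$\psi(d')\le\psi(d),\qquad\text{and}\qquad\psi(d')\le\psi(d)-2\ \text{ if }\ \langle\theta,d'\rangle>\langle\theta,d\rangle. \tag{4}$$

*Step 4: a summand of a tensor power.* Put

$$\mu=\rho+d+\mathbf 1,\qquad\eta=\eta_\rho\otimes\eta_\rho\otimes\eta_\mu,\qquad N=2|\rho|+|\mu|.$$

Then $2\rho+\mu=\theta$ and $1\le N=w(B_d)\le K$. Let $T_t(H)$ be the part of $\eta H^{\otimes N}$ of degree $t$.

Since $\mu'_1=r$, Lemma 2 shows that $T_t$ has order at least $r$. The top degree of $\Lambda^aB_{d'}$ is $d'_1+\dots+d'_a$, so the same lemma gives

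$$T_t(B_{d'})=0\quad\text{for }t>\langle\theta,d'\rangle. \tag{5}$$

Divide the basis $u$ of $B_d$ into blocks of equal degree. Then $G_d$ is the product of the general linear groups of the blocks. If $a$ ends a block, then $u_1\wedge\dots\wedge u_a$ is fixed by $G_d$, because all determinants equal 1. Otherwise this wedge occurs exactly once in each of $\Omega_\rho(u)$ and $\Omega_\mu(u)$. It is then the product of the fixed wedge of the earlier blocks and an initial wedge of its own block.

So each of $\Omega_\rho(u)$ and $\Omega_\mu(u)$ generates a copy of the module $\mathrm{St}$ of Lemma 1. Put $\tau=\langle\theta,d\rangle$. By Lemma 2, $T_\tau(B_d)$ contains $\mathrm{St}^{\otimes3}$. Now Lemma 1, (3) and (2) yield

$$H_c^{\ell(d)}(Y,T_\tau\mathcal H)\ne0. \tag{6}$$

*Step 5: a surviving class.* The complex $\eta M^{\otimes N}$ is a direct summand of $M^{\otimes N}$, so it is null. By the Künneth formula its homology sheaves are $T_t\mathcal H$. Consider its spectral sequence (N2).

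By (2) and (5), a nonzero entry at $(p,t)$ requires an active $d'$ with $p\ge\ell(d')$ and $t\le\langle\theta,d'\rangle$. By (4), such an entry satisfies $t-p\le\psi(d)$. If $t>\tau$, it satisfies $t-p\le\psi(d)-2$.

The entry (6) has $t=\tau$ and $t-p=\psi(d)$. A differential into it starts where $t-p=\psi(d)+1$. A differential out of it ends where $t>\tau$ and $t-p=\psi(d)-1$. All entries in such positions vanish. Hence (6) survives, which contradicts (N2). ∎

## 4. Surrogate duality

We first reduce a single robust constraint to finitely many scenarios.

**Theorem 3.** *Let $X\subset\mathbb R^n$ be compact and convex, and let $V$ be a nonempty topological space. Let $g:X\times V\to\mathbb R$ be continuous, quasiconvex in $x$, and satisfy $(B_K)$. If $U_x\ne\emptyset$ for every $x\in X$, then there are $v_1,\dots,v_K\in V$ with*

$$\max_{1\le j\le K}g(x,v_j)>0\qquad\text{for all }x\in X.$$

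PROOF. Suppose that, for all $v_1,\dots,v_K$, some $z\in X$ satisfies $g(z,v_j)\le0$ for every $j$. In particular $X\neq\emptyset$. Put $Y=X\times[0,1)$.

For a singular simplex $\sigma$ of $V^j$, let $|\sigma|\subset V$ be the union of the images of its $j$ coordinates. This set is compact. So for $\varepsilon\ge0$ the set

$$O^\varepsilon_\sigma=\{x\in X\mid g(x,v)>\varepsilon\text{ for all }v\in|\sigma|\}$$

is open in $X$. Take the constant sheaf on $O^\varepsilon_\sigma\times(0,1)$ and extend it by zero to $Y$. The direct sum of these sheaves over all $\sigma$, with the singular boundary operator, is a complex $E_{j,\varepsilon}$. Its stalk at $(x,s)$ is zero for $s=0$. For $s>0$ it is the singular chain complex of $\{v\mid g(x,v)>\varepsilon\}^j$. Put $E=E_{1,0}$.

We claim that $E^{\otimes j}$ is null for $1\le j\le K$. Let $\varepsilon>0$. By our supposition, the open sets $\{v\mid g(z,v)<\varepsilon\}^j$, $z\in X$, cover $V^j$. The simplices lying in a member of this cover give a quasi-isomorphic subcomplex of $E_{j,\varepsilon}$, by [10, Proposition 2.21] applied to stalks.

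For such a simplex,

$$X\setminus O^\varepsilon_\sigma=\bigcup_{v\in|\sigma|}\{x\in X\mid g(x,v)\le\varepsilon\}$$

is a union of convex sets with a common point. It is therefore compact and contractible, as is $X$. Hence $H_c^*(O_\sigma^\varepsilon)=0$, and so $H_c^*(O_\sigma^\varepsilon\times(0,1))=0$. By (N1), $E_{j,\varepsilon}$ is null. So is the increasing union $E_{j,0}=\bigcup_{\varepsilon>0}E_{j,\varepsilon}$. The Eilenberg–Zilber shuffle map $E^{\otimes j}\to E_{j,0}$ is a quasi-isomorphism, and the claim follows.

Let $M$ be the augmented complex: $M_0$ is the constant sheaf on $Y$, and $M_{t+1}=E_t$. The sheaf $M_0$ is null, since $H_c^*([0,1))=0$. The complex $M^{\otimes j}$ has a finite filtration whose quotients are sums of shifts of $M_0,E,\dots,E^{\otimes j}$. So it is null for $j\le K$.

At $(x,0)$, the homology of $M$ is $\mathbb F_2$ in degree zero, and $w=1$. At $(x,s)$ with $s>0$, it is $\tilde H_{t-1}(U_x)$ in degree $t$, and $w=c(U_x)$. Because every $U_x$ is nonempty, $\mathcal H_0$ is the constant sheaf on the compact set $X\times\{0\}$. This sheaf is not null. In case (a) of $(B_K)$, this contradicts Theorem 2.

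For case (b) we use multiple points, in the spirit of [15]. For $y=(x,s)$, put $U_y=U_x$ if $s>0$ and $U_y=\emptyset$ if $s=0$. Let $P$ be the sheaf of sets associated with $O\mapsto\pi_0(\bigcap_{y\in O}U_y)$. A compact subset of $U_y$ lies in $U_{y'}$ for all $y'$ near $y$, so $P_y=\pi_0(U_y)$. By (b), $E^{\otimes j}$ is quasi-isomorphic to the sheaf $\mathbb F_2[P^j]$.

For $j>K$, the sheaf $P^j$ is the union of the diagonals on which two coordinates agree. Each intersection of diagonals is isomorphic to some $P^i$ with $1\le i<j$. The Mayer–Vietoris resolution of this finite union shows, by induction on $j$, that $\mathbb F_2[P^j]$ is null. So all tensor powers of $M$ are null. The numbers $c(U_x)$ are bounded, and Theorem 2 again gives a contradiction. ∎

For the rest of this section, let $\mathcal V_1,\dots,\mathcal V_m$ be nonempty metric spaces. Let $g_i:\mathbb R^n\times\mathcal V_i\to\mathbb R$ be continuous and convex in $x$, and assume that

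$$F=\{x\mid g_i(x,v)\le0\text{ for all }i\text{ and all }v\in\mathcal V_i\}\ne\emptyset.$$

Fix positive integers $K_i$. For scenarios $v_{ij}\in\mathcal V_i$ and multipliers $\lambda_{ij}\ge0$, with $1\le j\le K_i$, put

$$g_{v,\lambda}=\sum_{i=1}^m\sum_{j=1}^{K_i}\lambda_{ij}\,g_i(\cdot,v_{ij}),\qquad F_{(v,\lambda)}=\{x\mid g_{v,\lambda}(x)\le0\},\qquad\mathcal C=\bigcup_{v,\lambda}\operatorname{epi}\delta^*_{F_{(v,\lambda)}}.$$

When all $K_i=1$, $\mathcal C$ is the cone of [24]. The set containment characterization there requires a convex hull, which we can now omit.

**Theorem 4.** *Assume that each $g_i$ satisfies $(B_{K_i})$. For every compact convex set $X$ disjoint from $F$, some $g_{v,\lambda}$ is positive on $X$. Moreover, $\operatorname{epi}\delta_F^*=\operatorname{cl}\mathcal C$.*

PROOF. Apply Theorem 3 to $g_1$ on the compact convex set of points of $X$ that satisfy the other constraints. This replaces the first constraint by $K_1$ scenarios and keeps the system infeasible on $X$. Repeat with $g_2,\dots,g_m$, each time using the current system.

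The vectors that dominate $(g_i(x,v_{ij}))_{i,j}$ for some $x\in X$ then form a closed convex set that misses the origin. Strict separation gives the required $\lambda\ge0$.

Clearly $\operatorname{cl}\mathcal C\subset\operatorname{epi}\delta_F^*$. Conversely, let $(a,\alpha)\in\operatorname{epi}\delta_F^*$. If $a=0$, this point lies in $\mathcal C$. Otherwise assume $\|a\|=1$, and consider for large integers $s$ the sets

$$X_s=\{x\mid\|x\|\le s,\ \langle a,x\rangle\ge\alpha+1/s\}.$$

Each is disjoint from some $F_{(v,\lambda)}$. Separation gives $(a_s,\alpha_s)\in\mathcal C$ with $\|a_s\|=1$ and $\langle a_s,\cdot\rangle\ge\alpha_s$ on $X_s$. The numbers $\alpha_s$ are bounded, because $F\neq\emptyset$ and the sets $X_s$ increase.

A limit point $(a',\alpha')$ satisfies $\langle a',x\rangle\ge\alpha'$ whenever $\langle a,x\rangle>\alpha$. Hence $a'=a$ and $\alpha'\le\alpha$. It follows that $(a,\alpha)\in\operatorname{cl}\mathcal C$. ∎

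The constraint qualification therefore reduces to closedness.

**Theorem 5.** *Assume that each $g_i$ satisfies $(B_{K_i})$. Each of the next three statements implies the other two.*

*(i) The cone $\mathcal C$ is closed.*

*(ii) For every usc quasiconvex $f:\mathbb R^n\to[-\infty,\infty]$, there is $(v,\lambda)$ with*

$$\inf_{x\in F}f(x)=\inf\Bigl\{f(x)\Bigm|\sum_{i=1}^m\sum_{j=1}^{K_i}\lambda_{ij}\,g_i(x,v_{ij})\le0\Bigr\}.$$

*(iii) The conclusion of (ii) holds for every linear $f$.*

*All three hold if every $\mathcal V_i$ is compact and Slater's condition holds, that is, some $x_0$ satisfies $g_i(x_0,v)<0$ for all $i$ and all $v\in\mathcal V_i$.*

PROOF. For the equivalence we follow the separation argument of [24]. The set $L=\{x\mid f(x)<\inf_Ff\}$ is open, convex and disjoint from $F$. Statement (ii) asks for a set $F_{(v,\lambda)}$ disjoint from $L$, so we may assume $L\ne\emptyset$.

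Choose $(a,\alpha)\in\operatorname{epi}\delta_F^*$ with $\langle a,\cdot\rangle>\alpha$ on $L$. Under (i), Theorem 4 puts $(a,\alpha)$ in $\mathcal C$, which gives (ii). Statement (iii) is a special case of (ii). Under (iii), every $a$ has $\delta_F^*(a)=\delta^*_{F_{(v,\lambda)}}(a)$ for some $(v,\lambda)$. Hence $\mathcal C=\operatorname{epi}\delta_F^*$, which is closed.

For the last assertion, write $L$ as an increasing union of nonempty compact convex sets. Apply Theorem 4 to each, normalize the multipliers to have sum 1, and pass to a convergent subsequence. The limit satisfies $g_{v,\lambda}\ge0$ on $L$ and $g_{v,\lambda}(x_0)<0$. If $g_{v,\lambda}(x)\le0$ for some $x\in L$, a short step from $x$ towards $x_0$ gives a point of $L$ where $g_{v,\lambda}<0$. So $L\cap F_{(v,\lambda)}=\emptyset$. ∎

The following example gives the lower bound.

**Example 1.** Let $h\ge0$, and let $D$ be a closed hemisphere of the unit sphere in $\mathbb R^{h+2}$. For $A\in S^{h+2}$, put $U=\{v\in D\mid v^TAv>0\}$.

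The sets $U\cup(-U)$ and $U\cap(-U)$ are the positive sets of a quadratic form on the sphere and on the equator. Each is empty or deforms onto the unit sphere of the positive eigenspace. So each has total Betti number at most 2. By the Mayer–Vietoris sequence, twice the total Betti number of $U$ is at most 4. Also, $U$ is a manifold with boundary whose interior is homeomorphic to an open subset of $\mathbb R^{h+1}$. So $U$ has no homology above degree $h$.

Write $b=2s+t$ with $t\in\{0,1\}$, and put $k=s(h+2)+t$. Let $\mathcal V\subset\mathbb R^k$ consist of $s$ copies of $D$ and $t$ unit vectors, all in mutually orthogonal coordinate subspaces. Consider the problem

$$\text{minimize }-\operatorname{Tr}A\quad\text{over }A\in S^k,\quad\text{subject to }v^TAv\le0\text{ for all }v\in\mathcal V.$$

Its value is 0, and $-I$ is a Slater point. Its violation sets have total Betti number at most $b$ and no homology above degree $h$.

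A surrogate constraint has the form $\operatorname{Tr}[ZA]\le0$ with $Z=\sum_j\lambda_jv_jv_j^T$. It gives the value $-\infty$ unless $Z$ is a positive multiple of $I$. Hence at least $k=b+\lfloor b/2\rfloor h$ scenarios are needed.

Now consider all problems with compact uncertainty sets and a Slater point whose violation sets have total Betti number at most $b$ and no homology above degree $h$. Let $K(b,h)$ be the least number of scenarios per constraint that gives (ii) for all of them.

**Corollary 1.** *For $b\ge2$ and $h\ge0$,*

$$b+\lfloor b/2\rfloor h\ \le\ K(b,h)\ \le\ (b-1)(h+2)+3\binom{b-1}{2}.$$

*The two bounds differ by a factor of at most 5 when $h\ge b$. Moreover, $K(1,h)=1$, $K(2,h)=h+2$ and $K(b,0)=b$.*

PROOF. The lower bounds come from Example 1. In (1) we have $\beta\le b-1$ and $i\le h$, so Theorem 5 with case (a) gives the upper bound. For $b=1$ or $h=0$, use case (b). ∎

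**Remark 1.** In terms of $c$, the bound is asymptotically exact. With $t=0$, Example 1 needs $s(h+2)$ scenarios, while its violation sets satisfy $c(U)\le s(h+2)+2(s-1)+3\binom{2s-1}{2}$. For fixed $s$ the ratio tends to 1 as $h\to\infty$.

**Remark 2.** Condition $(B_1)$ holds if $\mathcal V$ is convex and $g(x,\cdot)$ is quasiconcave. Example 4 of [24] satisfies $(B_2)$, since its violation sets are unions of at most two intervals. More generally, suppose that each violation set is a union of at most $l$ relatively open convex subsets of a convex set $\mathcal V\subset\mathbb R^q$. The nerve theorem then gives $(B_K)$ with $K$ depending only on $l$. The convex pieces may depend on $x$ in any way.

## 5. Min-max duality

Theorem 3 also handles uncertainty in the objective, in spaces of any dimension.

**Theorem 6.** *Let $X$ be a nonempty convex subset of a real topological vector space, and let $V$ be a nonempty compact space. Let $f:X\times V\to\mathbb R$ be continuous and quasiconvex in $x$. If $f-t$ satisfies $(B_K)$ for every real $t$, then*

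$$\inf_{x\in X}\max_{v\in V}f(x,v)=\max_{v_1,\dots,v_K\in V}\ \inf_{x\in X}\ \max_{1\le j\le K}f(x,v_j).$$

PROOF. Let $\alpha$ be the left side. No choice of scenarios gives a value above $\alpha$, so we may assume $\alpha>-\infty$. For $z\in X$ and $t<\alpha$, consider the closed set

$$\{(v_1,\dots,v_K)\in V^K\mid\max_jf(z,v_j)\ge t\}.$$

Given finitely many points $z_i$ and a level $t<\alpha$, apply Theorem 3 to $(a,v)\mapsto f(\sum_ia_iz_i,v)-t$, with $a$ in the standard simplex. This shows that the closed sets have the finite intersection property. A point common to all of them attains $\alpha$. ∎

For $K=1$, this contains Sion's theorem [23] for continuous functions and compact $V$. It also gives a bound on Carathéodory numbers which, unlike those of [1], does not involve the ambient dimension.

**Corollary 2.** *Let $V\subset\mathbb R^n$ be compact and $K\ge1$. Suppose that $c(V\cap H)\le K$ for every open half-space $H$ that meets $V$. Then every point $p$ of the convex hull of $V$ is a convex combination of $K$ points of $V$.*

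PROOF. Apply Theorem 6 to $f(x,v)=\langle x,v-p\rangle$ on $\mathbb R^n\times V$. It gives $v_1,\dots,v_K$ with $\max_j\langle x,v_j-p\rangle\ge0$ for all $x$. So $p$ cannot be strictly separated from their convex hull. ∎

## 6. Surrogate duality for robust semi-definite optimization

Let $\mathcal V\subset\mathbb R^q$ be nonempty and compact. Consider the constraint

$$A(x,v)=A_0(v)+\sum_{i=1}^nx_iA_i(v)\succeq0\qquad\text{for all }v\in\mathcal V,$$

where the maps $A_i:\mathbb R^q\to S^k$ are affine. Let $F$ be its feasible set. The constraint is strictly feasible if some $x_0$ has $A(x_0,v)\succ0$ for all $v\in\mathcal V$.

Let $s_k(\mathcal V)$ be the least $K$ with the following property. For every $n$, every strictly feasible constraint of this form, and every usc quasiconvex $f$, there are $v_j\in\mathcal V$ and $Z_j\succeq0$ with

$$\inf_{x\in F}f(x)=\inf\Bigl\{f(x)\Bigm|\sum_{j=1}^K\operatorname{Tr}[Z_jA(x,v_j)]\ge0\Bigr\}.$$

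Theorem 8 of [24] concerns this equality with $K=1$, for independently varying coefficients.

Let $\mathcal M\subset\mathbb R^{q+1}\otimes S^k$ be the convex cone generated by the tensors $(1,v)\otimes Z$ with $v\in\mathcal V$ and $Z\succeq0$. It has a compact base, so it is closed. The *length* of an element is the least number of such tensors that sum to it. The analogous notion for separable quantum states is studied in [5].

**Lemma 3.** *The number $s_k(\mathcal V)$ is the largest length of an element of $\mathcal M$.*

PROOF. Regard affine maps $\mathbb R^q\to S^k$ as linear functionals on $\mathbb R^{q+1}\otimes S^k$. Then $x\in F$ exactly when $A(x,\cdot)$ lies in the dual cone $\mathcal M^*$.

Put $L=\{x\mid f(x)<\inf_Ff\}$. If $L$ is empty, take all $Z_j=0$. Otherwise separation gives a nonzero $\omega\in\mathcal M$ such that $x\mapsto\langle\omega,A(x,\cdot)\rangle$ is nonpositive on $L$. This affine function is positive at $x_0$, and $L$ is open, so it is negative on $L$. A shortest expression of $\omega$ supplies the scenarios and multipliers.

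Conversely, let $\omega\in\mathcal M$ be nonzero. Take the affine map itself as the decision variable, and let $f=\langle\omega,\cdot\rangle$. The optimal value is zero. A surrogate constraint $\langle\omega',\cdot\rangle\ge0$ gives a finite value only if $\omega'$ is a positive multiple of $\omega$. ∎

**Theorem 7.** *Let $\mathcal V$ be nonempty, compact, convex and semialgebraic, and let $e$ be the dimension of its set of extreme points. There are constants $C_1,C_2>0$, depending only on $\mathcal V$, such that*

$$C_1k^{\min\{e,2\}}\le s_k(\mathcal V)\le C_2k^{\min\{e,2\}}\qquad\text{for all }k\ge1.$$

PROOF. Let $\Sigma$ be the closure of the set of extreme points. It is compact and semialgebraic of dimension $e$. We use triangulation and stratification of such sets [3].

*Upper bounds.* If $e=0$, every length is at most the number of vertices. For any $e$, Carathéodory's theorem gives $s_k(\mathcal V)\le(q+1)k(k+1)/2$.

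Let $e=1$. Then $\Sigma$ is a finite union of points and compact arcs, with each arc in an irreducible algebraic curve. Let $V$ be their disjoint union, and put $g(x,v)=-\lambda_{\min}(A(x,v))$. This function is convex in $x$, and its robust constraint over $V$ defines $F$.

Fix $x$ and an arc in a curve of degree $D$. Let $r$ be the largest rank of $A(x,\cdot)$ on the arc. If $r=0$, the arc contains no violating scenario. Otherwise some $r\times r$ minor is not identically zero, and it has at most $kD$ zeros by Bézout's theorem. Between these zeros the signature is constant. So the violation set meets the arc in at most $kD+1$ intervals.

Thus $g$ satisfies case (b) of $(B_K)$ with $K\le C_2k$. By Theorem 5, some $K$ scenarios preserve the optimal value. Lemma 3, applied to this finite set of scenarios, supplies the matrices $Z_j$.

*Lower bounds for $e\le1$.* The case $e=0$ is trivial. If $e=1$, take distinct extreme points $v_1,\dots,v_k$ and the diagonal matrix units $E_{ii}$. Suppose that

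$$\sum_i(1,v_i)\otimes E_{ii}=\sum_j(1,v'_j)\otimes Z_j.$$

The $i$-th diagonal entry expresses $v_i$ as a convex combination of the $v'_j$. So each $v_i$ is one of them, and the length is at least $k$.

*Lower bound for $e\ge2$.* Some nonempty relatively open part of $\Sigma$ is a smooth $e$-dimensional manifold. By Straszewicz's theorem it contains an exposed point of $\mathcal V$. Almost every linear functional has a unique minimizer on $\mathcal V$ and restricts to a Morse function on this manifold. Perturbing an exposing functional therefore gives a point $v_0$ of the manifold and an affine function $p\ge0$ on $\Sigma$ that vanishes only at $v_0$, with positive definite Hessian there.

Choose affine functions $u_1,\dots,u_e$ that form local coordinates on $\Sigma$ centred at $v_0$, with $p=\|u\|^2+O(\|u\|^3)$. Put $\zeta=u_1+\mathrm iu_2$. Then $|\zeta|^2\le Cp$ on $\Sigma$ for some $C$. Define linear maps $L_\varepsilon$ and a cone $Q\subset\mathbb R\times\mathbb C\times\mathbb R$ by

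$$L_\varepsilon(1,v)=\bigl(1,\ \zeta(v)/\varepsilon,\ p(v)/\varepsilon^2\bigr),\qquad Q=\{(a,z,a')\mid a,a'\ge0,\ |z|^2\le aa'\}.$$

As $\varepsilon\to0$, each vector $(1,z,|z|^2)$ is a limit of vectors $L_\varepsilon(1,v_\varepsilon)$ with $v_\varepsilon\in\Sigma$.

Conversely, every limit of nonnegative multiples of such vectors lies in $Q$. If $v_\varepsilon\to v_0$, this follows from $|\zeta|^2\le(1+o(1))p$. Otherwise $p(v_\varepsilon)$ is bounded away from zero along a subsequence, and the first two coordinates of the limit vanish.

Padding matrices with zeros shows that $s_k$ is nondecreasing in $k$. So let $k=4l+2$, identify $\mathbb R^k$ with $\mathbb C^{2l+1}$, and put $y(z)=(1,z,\dots,z^{2l})$. Let $\mathcal P$ be the space of complex polynomials in $z,\bar z$ of degree at most $l$ in each. Choose a finite set $\Xi\subset\mathbb C$ on which no nonzero member of $\mathcal P$ vanishes identically. Using real outer products, put

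$$\omega=\sum_{z\in\Xi}(1,z,|z|^2)\otimes y(z)y(z)^T.$$

This tensor is a limit of images of elements of $\mathcal M$ under $L_\varepsilon\otimes\mathrm{id}$. By Lemma 3 and Carathéodory's theorem, each of those elements is a sum of $J=(q+1)s_k(\mathcal V)$ terms with scenarios in $\Sigma$. Normalize the matrix factors to have trace 1. The image terms stay bounded, because their first and last coordinates are nonnegative and $|\zeta|^2\le Cp$. Passing to a subsequence gives

$$\omega=\sum_{j=1}^J(a_j,z_j,a'_j)\otimes Z_j,\qquad(a_j,z_j,a'_j)\in Q,\quad Z_j\succeq0.$$

We now argue as in the range criterion of [11]. The expression

$$\sum_{i=0}^{2l-1}\Bigl(a|y_{i+1}|^2-2\operatorname{Re}(z\,y_i\bar y_{i+1})+a'|y_i|^2\Bigr)$$

is a linear functional of $(a,z,a')\otimes yy^T$. It is nonnegative for $(a,z,a')\in Q$, and it vanishes on $\omega$. When $a>0$, it is at least $a\sum_i|y_{i+1}-(z/a)y_i|^2$.

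Hence, if $a_j>0$, the range of $Z_j$ consists of complex multiples of $y(\xi_j)$, where $\xi_j=z_j/a_j$. Evaluating the functionals $a\,y_i\bar y_{i'}$ on $\omega$ gives weights $\gamma_j\ge0$ with

$$\sum_{z\in\Xi}z^i\bar z^{\,i'}=\sum_{j:\,a_j>0}\gamma_j\,\xi_j^{\,i}\,\bar\xi_j^{\,i'}\qquad(0\le i,i'\le2l).$$

If $J<(l+1)^2=\dim\mathcal P$, some nonzero $\phi\in\mathcal P$ vanishes at every $\xi_j$. The last identity then gives $\sum_{z\in\Xi}|\phi(z)|^2=0$, contrary to the choice of $\Xi$. Therefore $s_{4l+2}(\mathcal V)\ge(l+1)^2/(q+1)$. ∎

**Remark 3.** A disk of parameters thus needs order $k$ scenarios, while a three-dimensional ball or a product of two disks needs order $k^2$. A division between curves and surfaces also occurs in Scheiderer's work on semidefinite representations [20]. Rescaling near a smooth point is used in that subject in [7].

## 7. Conclusion

When the violation sets satisfy $(B_K)$, the use of $K$ scenarios removes the convexity requirement from the constraint qualification of [24], and only closedness remains. With compact uncertainty sets, Slater's condition and total Betti number at most $b\ge2$, the worst-case number of scenarios grows linearly in the top homological degree $h$. We found its order for $h\ge b$, and its exact value for $b\le2$ and for $h=0$. For strictly feasible robust semi-definite constraints with a fixed compact convex semialgebraic parameter set, the growth in the matrix size is constant, linear or quadratic, according to the dimension of the extreme points.

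Two questions remain open. For $b\ge3$, the coefficient of $h$ in our bounds lies between $\lfloor b/2\rfloor$ and $b-1$, and we do not know its true value. We also do not know whether the term quadratic in $b$ is needed when $h$ is small and positive.
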